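# Sharp conditions for the consistency of the AdaBoost process

Claude

*Autonomous unpublished manuscript*

**Abstract.** AdaBoost can pass through a nearly optimal prediction before it overfits. For which base classes does this happen, and how long does it last? We study the unmodified algorithm, for distributions whose optimal exponential risk can be approached by linear combinations of base hypotheses. For every $V\ge2$, a stopping time $t_n$ is consistent for all base classes of VC dimension at most $V$ if and only if $t_n\to\infty$ and $t_n=o(n^{1+1/V})$. Linear perceptrons on $[0,1]^V$ attain this limit: for every distribution with a bounded density and nontrivial label noise, the prediction error stays away from the Bayes error at all times beyond a constant multiple of $n^{1+1/V}$. For an arbitrary base class, a sequence $t_n\to\infty$ is consistent uniformly over distributions with a common approximation rate if and only if the $\gamma$-VC dimension at $\gamma=c/\sqrt{t_n}$ is $o(n)$ for every $c>0$. Finally, process consistency under all rules for breaking ties is equivalent to the Glivenko–Cantelli property of the base class.

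*Key words and phrases.* AdaBoost, Bayes error, consistency, discrepancy, early stopping, Glivenko–Cantelli class, VC dimension.

## 1. Introduction

Let $PE_n^t$ be the prediction error of AdaBoost [Freund and Schapire (1997)] after $t$ rounds on a sample of size $n$. Jiang (2002) gave examples in which the algorithm is inconsistent at $t=\infty$. Jiang (2004) then introduced *process consistency*, the property that $\inf_tPE_n^t$ tends to the Bayes error. Building on Breiman (2000), he derived it for base classes of finite VC dimension under regularity conditions. His argument produces a consistent sequence of times $t_n$ without identifying it, and his Remark 4 leaves open how fast it may grow.

Zhang and Yu (2005) found explicit stopping rules for boosting with restricted steps, and Bickel, Ritov and Zakai (2006) treated a general family of greedy procedures. For AdaBoost itself, Bartlett and Traskin (2007) proved that $t_n=n^{1-\varepsilon}$ is consistent. They asked what happens between this time and the time, of order $n^2\log n$, by which linear classifiers were known to fit the sample perfectly.

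We close this gap. Over base classes of VC dimension at most $V\ge2$, and under the approximation condition of Bartlett and Traskin, the consistent sequences are exactly those with
$$t_n\to\infty,\qquad t_n=o(n^{1+1/V}).$$
We also give two characterizations that apply to an arbitrary base class. Process consistency under all rules for breaking ties is equivalent to the uniform law of large numbers. The times at which consistency is uniform in the distribution are determined by the $\gamma$-VC dimension. This quantity was introduced by Alon, Gonen, Hazan and Moran (2021) for boosting under a weak learning assumption, and was studied further by da Cunha, Larsen and Zou (2026). Our result shows that it also governs noisy problems, with $\gamma$ of order $t^{-1/2}$.

The sufficient conditions combine two known ideas. One is that the coefficients of AdaBoost add up to $O(\sqrt t)$ while the training cost is bounded below [Bickel, Ritov and Zakai (2006), Bartlett and Traskin (2007)]. The other is to measure a combination by this sum instead of by its number of terms [Schapire, Freund, Bartlett and Lee (1998), Koltchinskii and Panchenko (2002)].

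Most of the work is in the converses, because fitting the noise need not harm the prediction. Wyner, Olson, Bleich and Mease (2017) argue that AdaBoost absorbs noisy labels in narrow spikes. Perceptrons can certainly form spikes: a thin slab through a sample point is half the difference of two of them. For Sobolev-type kernels, spikes are excluded by smoothness [Rakhlin and Zhai (2019), Buchholz (2022)], but combinations of perceptrons are not even continuous. We show by a counting argument that, in dimension two or more, AdaBoost never has enough total weight to put spikes on a positive fraction of the sample.

## 2. Notation and main results

Let $(X,Z)$ and $(X_i,Z_i)_1^n$ be i.i.d. with law $P$ on $\mathcal X\times\{\pm1\}$, where $\mathcal X$ is a standard Borel space. The *base class* $H$ is a nonempty set of measurable functions $\mathcal X\to\{\pm1\}$. For measurability we assume throughout that each member of $H$ is the pointwise limit of a sequence from a fixed countable subclass $H_0$. Write $\pm H=H\cup(-H)$. For $F$ in the linear span of $H$, put
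$$\|F\|_H=\inf\Big\{\sum_j|a_j|:\ F=\sum_ja_jh_j,\ h_j\in H\Big\}.$$
The sample and population costs are $C_n(F)=n^{-1}\sum_ie^{-Z_iF(X_i)}$ and $C(F)=Ee^{-ZF(X)}$. AdaBoost is the following procedure.

1. Start from $F_n^0=0$.
2. For $t=1,2,\dots$:

   (a) Choose $f_t\in\pm H$ to maximize the *edge*
   $$e_t(f)=\frac{\sum_ie^{-Z_iF_n^{t-1}(X_i)}Z_if(X_i)}{\sum_ie^{-Z_iF_n^{t-1}(X_i)}}.$$
   Put $\delta_t=e_t(f_t)$ and $\alpha_t=\frac12\log\{(1+\delta_t)/(1-\delta_t)\}$.

   (b) Put $F_n^t=F_n^{t-1}+\alpha_tf_t$.

The prediction at time $t$ is $\operatorname{sgn}F_n^t$. If $\delta_1=1$, the procedure halts and the prediction is $f_1$ at every $t\ge1$. Otherwise $\delta_t<1$ for all $t$. A *version* of AdaBoost is a measurable rule for choosing among the maximizers in step 2(a).

Let $L(F)=P\{Z\ne\operatorname{sgn}F(X)\}$ and $PE_n^t=EL(F_n^t)$. Let $L^*$ and $C^*$ be the infima of $L$ and $C$ over all measurable functions. The half log odds $F_B$ is defined by $\tanh F_B(X)=E(Z|X)$. We use one condition.

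**(I)** (Approximation). The quantity $a_P(A)=\inf\{C(G):\|G\|_H\le A\}-C^*$ tends to $0$ as $A\to\infty$.

AdaBoost is *process consistent* at $P$ if $\inf_{t\ge1}PE_n^t\to L^*$. A sequence $t_n$ is *consistent* at $P$ if $PE_n^{t_n}\to L^*$. It is *uniformly consistent* if this convergence is uniform over every family of distributions on which the convergence in (I) is uniform.

For $\gamma>0$, the points $x_1,\dots,x_m$ are *$\gamma$-shattered* if
$$\sup_{h\in H}\Big|\sum_ja_jh(x_j)\Big|\ge\gamma\sum_j|a_j|\qquad\text{for all }a\in\mathbb R^m.\tag{1}$$
The *$\gamma$-VC dimension* $VC_\gamma(H)$ is the supremum of such $m$. The class $H$ is *$\mu$-Glivenko–Cantelli* if $\sup_h|n^{-1}\sum_ih(X_i)-\int h\,d\mu|\to0$ almost surely when the $X_i$ have law $\mu$.

**THEOREM 1** (Base classes that give process consistency). *Let $\mu$ be a probability measure on $\mathcal X$. The following are equivalent.*

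(a) *$H$ is $\mu$-Glivenko–Cantelli.*

(b) *Every version of AdaBoost is process consistent at every $P$ that satisfies* (I) *and has $P_X\ll\mu$.*

**THEOREM 2** (Uniformly consistent times). *For any base class, any version of AdaBoost and any $t_n\to\infty$, the following are equivalent.*

(a) *$VC_{c/\sqrt{t_n}}(H)=o(n)$ for every $c>0$.*

(b) *$t_n$ is uniformly consistent.*

(c) *$PE_n^{t_n}-L^*\to0$ uniformly over the distributions with $\|F_B\|_H\le1$.*

*Such a sequence exists if and only if $VC(H)<\infty$.*

Let $H_{\rm lin}^d$ be the class of *linear perceptrons* on $[0,1]^d$. These are the functions equal to $1$ on an open or closed half-space and to $-1$ elsewhere, including the two constants.

**THEOREM 3** (Consistent times for a given VC dimension). *Let $V\ge2$. For a sequence $t_n$ of positive integers, the following are equivalent.*

(a) *$t_n\to\infty$ and $t_n=o(n^{1+1/V})$.*

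(b) *For every $H$ with $VC(H)\le V$ and every version of AdaBoost, $t_n$ is consistent at every $P$ satisfying* (I).

(c) *For some version of AdaBoost with base class $H^V_{\rm lin}$, $t_n$ is consistent whenever $X$ is uniform on $[0,1]^V$ and $F_B$ is infinitely differentiable.*

**THEOREM 4** (Permanent overfitting of perceptrons). *Let $d\ge2$, and consider any version of AdaBoost with base class $H^d_{\rm lin}$.*

(a) *Suppose that $X$ has a bounded density and $P\{0<|E(Z|X)|<1\}>0$. Then, for some $c<\infty$,*
$$\liminf_{n\to\infty}\ E\inf_{t\ge cn^{1+1/d}}L(F_n^t)>L^*.\tag{2}$$

(b) *For every $c>0$ there is $\theta\in(0,1)$ such that* (2) *holds when $X$ is uniform and $E(Z|X)=\theta$.*

**REMARKS.**

1. Condition (I) is that of Bartlett and Traskin (2007). It takes the place of the $L_2$-completeness assumed by Jiang (2004), and we do not claim that the latter implies it. For $H^d_{\rm lin}$ it holds at every $P$. Indeed, combinations of perceptrons approximate continuous ridge functions uniformly, hence all continuous functions, and the infimum of $C$ over continuous functions is $C^*$.

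2. The class $H^d_{\rm lin}$ has VC dimension $d+1$. It equals $\pm H^d_+$, where $H^d_+=\{h\in H^d_{\rm lin}:h(0)=1\}$, so both classes give the same algorithm. If $H^d_+$ shatters a set, then $H^d_{\rm lin}$ shatters that set together with $0$. Thus $VC(H^d_+)\le d$.

3. By Theorem 3, $t_n=n$ is consistent under (I) for every class of finite VC dimension. A sequence works for all these classes if and only if $t_n\to\infty$ and $t_n\le n^{1+o(1)}$. The maximum over time in Proposition 1 and the infimum in (2) are inside the expectation, so both also cover times chosen from the data.

4. Theorem 2 can give a longer range for a particular class. Stumps on $[0,1]^d$, with $d$ fixed, have $VC_\gamma$ of order $1/\gamma$ [Alon, Gonen, Hazan and Moran (2021)]. For them, a sequence $t_n\to\infty$ is uniformly consistent exactly when $t_n=o(n^2)$.

5. The converses differ in strength. That of Theorem 1 uses an unfavorable rule for ties. That of Theorem 2 holds for every rule, with a distribution that changes with $n$. Theorem 4 holds for every rule and a fixed distribution. We do not claim that condition (a) of Theorem 2 is necessary, for an arbitrary class, for consistency at each fixed distribution.

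### 2.1. Some preparatory lemmas

We measure the progress of the algorithm by its *gain* $\Gamma_t=-\log C_n(F_n^t)$.

**PREPARATORY LEMMA 1.** *Suppose $\delta_1<1$. For $t\ge1$ and $0\le s\le t$, the following hold.*

(a) $\Gamma_t-\Gamma_{t-1}\ge\alpha_t\delta_t/2\ge\delta_t^2/2$.

(b) $\|F_n^t-F_n^s\|_H\le\Gamma_t-\Gamma_s+\sqrt{2(t-s)(\Gamma_t-\Gamma_s)}$.

(c) *For $G$ in the span of $H$,* $\ \log C_n(F_n^s)-\log C_n(G)\le\delta_{s+1}\|G-F_n^s\|_H$.

(d) *The fraction of indices $i$ with $Z_iF_n^t(X_i)\le\Gamma_t/2$ is at most $e^{-\Gamma_t/2}$.*

PROOF. Round $t$ multiplies the cost by $\cosh\alpha_t-\delta_t\sinh\alpha_t=1/\cosh\alpha_t$. Hence $\Gamma_t-\Gamma_{t-1}=\int_0^{\alpha_t}\tanh u\,du$, and concavity of $\tanh$ gives (a). Also
$$\alpha_t=\log\cosh\alpha_t+\log(1+\delta_t)\le\Gamma_t-\Gamma_{t-1}+\delta_t.$$
Summing, and using (a) with the Cauchy–Schwarz inequality, gives (b). The function $\log C_n$ is convex, and its derivative at $F_n^s$ in the direction $h$ is $-e_{s+1}(h)$. This gives (c). Part (d) is Markov's inequality. □

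**PREPARATORY LEMMA 2** [Zhang (2004)]. $\{L(F)-L^*\}^2\le2\{C(F)-C^*\}$.

PROOF. Put $\theta(x)=E(Z|X=x)$. The smallest conditional cost at $x$ is $\sqrt{1-\theta(x)^2}\le1-\theta(x)^2/2$. Where $\theta F\le0$, the conditional cost of $F$ is at least $1$. Since $L(F)-L^*\le E|\theta|I\{\theta F\le0\}$, Jensen's inequality finishes the proof. □

The next bound and its proof are due to Alon, Gonen, Hazan and Moran (2021).

**PREPARATORY LEMMA 3.** *If $VC(H)\le V$ with $V\ge2$, then $VC_\gamma(H)\le K_V\gamma^{-2V/(V+1)}$, where $K_V$ depends only on $V$.*

PROOF. Matoušek (1995) proved the following for $V>1$. If a family of sets has $O(k^V)$ traces on every set of $k$ points, then any $m$ points can be given signs whose sum over each member of the family is $O(m^{1/2-1/(2V)})$. By Sauer's lemma this applies to the sets $\{h=1\}$ and $\{h=-1\}$, $h\in H$. Taking these signs as the $a_j$ in (1) gives $\gamma m=O(m^{1/2-1/(2V)})$. □

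### 2.2. Proof of the theorems

Section 3 proves the sufficient conditions from a single finite-sample bound. Section 4 proves the converses and Theorem 4. The lemmas stated along the way are proved in Sections 5 and 6.

## 3. Consistency before the noise is fitted

Fix $\varepsilon\in(0,1/e)$ and put $\lambda=\log(1/\varepsilon)>1$. Let $\pi$ denote truncation to $[-\lambda,\lambda]$. With independent random signs $\sigma_i$, define
$$R_n(B)=E\sup_{\|F\|_H\le B}\Big|n^{-1}\sum_i\sigma_i\,\pi F(X_i)\Big|.$$

**PROPOSITION 1** (A bound over a range of times). *For every $A>0$ there is an integer $T$, depending only on $A$ and $\varepsilon$, such that for every base class, distribution and version, and all $\tau\ge T$,*
$$E\max_{T\le t\le\tau}\{L(F_n^t)-L^*\}^2\le2a_P(A)+4\varepsilon+8\varepsilon^{-1}R_n(3\lambda\sqrt\tau).$$

We use two secondary lemmas.

**LEMMA 1.** *There is $T=T(A,\varepsilon)$ with the following property. For every sample and every $t\ge T$, some function $\tilde F$ gives the same prediction as $F_n^t$ and satisfies*
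$$\|\tilde F\|_H\le3\lambda\sqrt t,\qquad C_n(\tilde F)\le\inf_{\|G\|_H\le A}C_n(G)+\varepsilon.$$

**LEMMA 2.** (a) *If $H$ is $P_X$-Glivenko–Cantelli, then $R_n(B)\to0$ for each fixed $B$.*

(b) *There are absolute constants $K,\kappa>0$ such that, for $0<u<1$,*
$$R_n(3\lambda\sqrt\tau)\le\lambda u+K\lambda\sqrt{\frac{\{1+VC_{\kappa u/\sqrt\tau}(H)\}\log(2/u)}{n}}.$$

PROOF OF PROPOSITION 1. Let $U$ be the supremum of $|C_n(\pi F)-C(\pi F)|$ over $\|F\|_H\le3\lambda\sqrt\tau$. The function $y\mapsto e^{-y}-1$ has Lipschitz constant $1/\varepsilon$ on $[-\lambda,\lambda]$. Symmetrization and the contraction inequality [Ledoux and Talagrand (1991), Theorem 4.12] give $EU\le4\varepsilon^{-1}R_n(3\lambda\sqrt\tau)$.

Fix $G$ with $\|G\|_H\le A$. For $T\le t\le\tau$, take $\tilde F$ from Lemma 1. Since $e^{-\pi y}\le e^{-y}+\varepsilon$,
$$C(\pi\tilde F)\le C_n(\tilde F)+\varepsilon+U\le C_n(G)+2\varepsilon+U.$$
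Truncation preserves signs, so Preparatory Lemma 2 gives
$$\max_{T\le t\le\tau}\{L(F_n^t)-L^*\}^2\le2\{C_n(G)-C^*+2\varepsilon+U\}.$$
Take expectations and minimize over $G$. □

For Theorem 1 we also need the criterion of Talagrand (1987), applied to $H_0$:

*$H$ fails to be $\mu$-Glivenko–Cantelli if and only if there is a measurable $W$ with $\mu(W)>0$ such that, for every $m$ and $\mu^m$-almost every $(x_1,\dots,x_m)\in W^m$, the class $H_0$ realizes all $2^m$ sign vectors on $x_1,\dots,x_m$.*

PROOF OF THEOREM 1, (a) ⇒ (b). The class $H$ is $P_X$-Glivenko–Cantelli. Otherwise the criterion would give a set $W$ for $P_X$, and $W\cap\{dP_X/d\mu>0\}$ would be such a set for $\mu$. Proposition 1 with $\tau=T$ and Lemma 2(a) now give
$$\limsup_n\Big(\inf_tPE_n^t-L^*\Big)^2\le2a_P(A)+4\varepsilon.$$
Let $A\to\infty$ and $\varepsilon\to0$. □

PROOF OF THEOREM 2, (a) ⇒ (b) ⇒ (c). Under (a), Lemma 2(b) shows that $R_n(3\lambda\sqrt{t_n})\to0$ uniformly in $P$: first let $n\to\infty$, then $u\to0$. For any family $\mathcal Q$ of distributions, Proposition 1 therefore gives
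$$\limsup_n\sup_{P\in\mathcal Q}(PE_n^{t_n}-L^*)^2\le2\sup_{P\in\mathcal Q}a_P(A)+4\varepsilon.$$
This proves (b). The distributions in (c) have $a_P(1)=0$, so (b) implies (c). □

PROOF OF THEOREM 3, (a) ⇒ (b) ⇒ (c). By Preparatory Lemma 3, (a) gives $VC_{c/\sqrt{t_n}}(H)=O(t_n^{V/(V+1)})=o(n)$ for each $c>0$. The preceding proof then gives (b). Remarks 1 and 2 show that (b) implies (c). □

## 4. Inconsistency once the noise is fitted

A gain on noisy labels could in principle come only from raising the margins of points that the Bayes rule already classifies correctly. The next proposition shows that AdaBoost cannot gain in this way alone. It holds for every sample.

**PROPOSITION 2** (Votes of the wrong sign). *Let $0<s_0\le1$ and $g=1-e^{-s_0}$. There is $T_0=T_0(s_0)$ with the following property. Suppose that $\delta_1<1$, $t\ge T_0$ and $\Gamma_t\ge s_0$. If $h_0\in\pm H$ satisfies $n^{-1}\sum_iZ_ih_0(X_i)\le g/4$, then at least $gn/8$ indices $i$ satisfy*
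$$h_0(X_i)F_n^t(X_i)\le-g\Gamma_t/32.$$

The edges need not decrease with time, so the proof requires a bound on the edge at a prescribed round.

**LEMMA 3.** *If $\delta_1<1$, then $\delta_{t+1}^2\log(1+t/2)\le32\,\Gamma_t$ for every $t\ge1$.*

PROOF OF PROPOSITION 2. Let $I=\{i:Z_i\ne h_0(X_i)\}$, so that $|I|/n\ge1/2-g/8$. For $i\in I$, put $y_i=h_0(X_i)F_n^t(X_i)=-Z_iF_n^t(X_i)$.

If $\Gamma_t\ge4$, Preparatory Lemma 1(d) shows that $y_i<-\Gamma_t/2$ for at least $(1/2-g/8-e^{-2})n\ge gn/8$ indices. This is enough.

Suppose $\Gamma_t<4$. By Lemma 3 we can choose $T_0$ so that $\delta_{t+1}\le g/4$. Then
$$\frac1n\sum_{i\in I}e^{y_i}=C_n(F_n^t)\,\frac{1-e_{t+1}(h_0)}2\le\frac{(1-g)(1+g/4)}2\le\frac12-\frac{3g}8.$$
Hence $n^{-1}\sum_{i\in I}(1-e^{y_i})\ge g/4$. Each term is at most $1$, and it is at most $g/8$ when $y_i>-g/8$. So at least $gn/8$ indices have $y_i\le-g/8\le-g\Gamma_t/32$. □

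PROOF OF THEOREM 2, (c) ⇒ (a). Suppose (a) fails. Since $VC_\gamma$ is nonincreasing in $\gamma$, there are $c,\beta\in(0,1]$ such that, along a subsequence, some points $x_1,\dots,x_m$ are $\gamma$-shattered, with
$$m=\lceil\beta n\rceil,\qquad\gamma=c/\sqrt{t_n}.$$
Put $b=e^{-1/\beta}/4$, $s_0=c^2b^2/2$, $g=1-e^{-s_0}$ and $\theta=g/8$. Fix $h_0\in H$. Let $X$ be uniform on the $m$ points and let $E(Z|X)=\theta h_0(X)$. Then $\|F_B\|_H\le1$, and $h_0$ is the Bayes rule.

Let $N_j$ be the number of observations at $x_j$. For large $n$, with probability at least $1/2$,
$$\#\{j:N_j=1\}\ge2bn,\qquad\frac1n\sum_iZ_ih_0(X_i)\le\frac g4,\qquad\sum_jN_j^2\le\frac{8n}\beta.\tag{3}$$
Indeed, the first count has mean $n(1-1/m)^{n-1}\sim4bn$, so the first two statements have probability tending to one by the bounded differences inequality. The third fails with probability at most $1/4$, because $E\sum_jN_j^2\le n+n^2/m\le2n/\beta$.

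Assume (3), and suppose first that $\delta_1<1$. For a function $F$, let $u_j$ and $v_j$ be the contributions to $C_n(F)$ of the positive and the negative observations at $x_j$. The number $\underline C=2\sum_j\sqrt{u_jv_j}$ does not depend on $F$, and
$$C_n(F)-\underline C=\sum_j(\sqrt{u_j}-\sqrt{v_j})^2\le\sum_j|u_j-v_j|.$$
At $F=0$, each point observed once contributes $1/n$ to the middle sum. Thus $1-\underline C\ge2b$. At $F=F_n^s$, we apply (1) with $a_j=u_j-v_j$ and use $C_n(F_n^s)\le1$ to get
$$\delta_{s+1}\ge\gamma\{C_n(F_n^s)-\underline C\}.$$
If $C_n(F_n^{t_n})\le1-b$, then $\Gamma_{t_n}\ge b\ge s_0$. Otherwise all the first $t_n$ edges are at least $\gamma b$, and $\Gamma_{t_n}\ge t_n\gamma^2b^2/2=s_0$.

For large $n$, Proposition 2 now shows that the prediction at time $t_n$ differs from $h_0$ at $gn/8$ or more observations. The same is true if $\delta_1=1$, since the prediction then agrees with every label.

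Let $J$ be the set of $j$ for which the prediction at $x_j$ differs from $h_0(x_j)$. By the Cauchy–Schwarz inequality, $(gn/8)^2\le|J|\sum_jN_j^2$. Therefore
$$L(F_n^{t_n})-L^*=\theta|J|/m\ge\theta g^2\beta/512,$$
and (c) fails.

For the last assertion of the theorem, note that $t_n=n$ satisfies (a) when $VC(H)<\infty$, by Preparatory Lemma 3. When $VC(H)=\infty$, we have $VC_\gamma(H)=\infty$ for every $\gamma\le1$. □

PROOF OF THEOREM 1, (b) ⇒ (a). Suppose (a) fails, and take $W$ from Talagrand's criterion. Let $P_X=\mu(\cdot\,|W)$ and $F_B=h_0$ for some $h_0\in H$. Condition (I) holds. For a sample $S$, define
$$\rho(S)=\inf\Big\{\int hh_0\,dP_X:\ h\in\pm H_0,\ h\text{ agrees with all labels in }S\Big\}.$$
Let $S'$ be an independent copy of $S$. Almost surely the $2n$ points are shattered, so there is $h\in H_0$ such that $h$ fits $S$ and $-h$ fits $S'$. Thus $\rho(S)+\rho(S')\le0$, and $E\rho(S)\le0$.

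Enumerate $\pm H_0$, and let $f_1$ be the first member that fits $S$ and has $\int f_1h_0\,dP_X\le\rho(S)+1/2$. This is a permitted choice in step 2(a), and the algorithm halts with it. For all $n$ and $t\ge1$,
$$PE_n^t-L^*=\tanh(1)\,EP_X(f_1\ne h_0)\ge\tanh(1)/4.$$
So (b) fails. □

For Theorem 4 we must pass from wrong votes at sample points to wrong votes on a set of positive probability. In the next two lemmas, $d\ge2$, $H=H^d_{\rm lin}$, and $X$ has a density bounded by $\Lambda$. Write
$$b_n=n^{(d+1)/(2d)}.$$

**LEMMA 4** (Shattering a random sample). *There is $\kappa=\kappa(d,\Lambda)>0$ such that $X_1,\dots,X_n$ are $(\kappa/b_n)$-shattered with probability at least $1/2$.*

**LEMMA 5** (Absence of spikes). *Let $W\subset[0,1]^d$ be a Borel set, and let $K>0$ and $0<\varepsilon<1$. There is $\eta>0$ such that, with probability tending to one, every $G$ with*
$$\|G\|_H\le Kb_n,\qquad\#\{i:X_i\in W,\ G(X_i)\le-1\}\ge\varepsilon n$$
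*satisfies $P_X(W\cap\{G<0\})\ge\eta$.*

PROOF OF THEOREM 4. In both parts $L^*>0$, so the uniform law of large numbers for half-spaces gives $\delta_1<1$ with probability tending to one. We work on this event and on the event of Lemma 4. By (1), every edge is then at least $\kappa/b_n$. Preparatory Lemma 1(a) gives, simultaneously for all $t\ge cb_n^2=cn^{1+1/d}$,
$$\Gamma_t\ge c\kappa^2/2,\qquad\|F_n^t/\Gamma_t\|_H\le2b_n/\kappa.\tag{4}$$

(a) Reversing signs if necessary, choose $\beta>0$ so that $W=\{x:\beta\le E(Z|X=x)\le1-\beta\}$ has positive probability. Then $p=P(X\in W,Z=-1)>0$. Choose $c$ so that $e^{-c\kappa^2/4}\le p/4$.

With probability tending to one, at least $3pn/4$ observations lie in $W$ and have label $-1$. By (4) and Preparatory Lemma 1(d), the function $G=2F_n^t/\Gamma_t$ is at most $-1$ at $pn/2$ or more of them. Lemma 5, with $K=4/\kappa$, gives $P_X(W\cap\{F_n^t<0\})\ge\eta$. Thus, with probability at least $1/2-o(1)$, we have $L(F_n^t)-L^*\ge\beta\eta$ for all $t\ge cn^{1+1/d}$. This proves (2).

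(b) Put $s_0=\min(1,c\kappa^2/2)$, $g=1-e^{-s_0}$ and $\theta=g/8$. With probability tending to one, $n^{-1}\sum_iZ_i\le g/4$. Apply Proposition 2 with $h_0=1$. For large $n$ and all $t\ge cn^{1+1/d}$, the function $G=32F_n^t/(g\Gamma_t)$ is at most $-1$ at $gn/8$ or more observations. By (4), Lemma 5 applies with $W=[0,1]^d$ and $K=64/(g\kappa)$. So the excess error is at least $\theta\eta$ at all these times, with probability at least $1/2-o(1)$. □

PROOF OF THEOREM 3, (c) ⇒ (a). If $t_n\ge cn^{1+1/V}$ infinitely often for some $c>0$, Theorem 4(b) contradicts (c).

If $t_n\le T$ infinitely often, take $F_B$ to be a sine wave in the first coordinate with $T+1$ full periods. On a line parallel to the first axis, each perceptron changes value at most once. A combination of at most $T$ perceptrons is therefore constant on the interior of some period. The excess error on every such line is at least a positive number depending only on $T$. Integration over the lines again contradicts (c). □

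## 5. Proof of secondary lemmas

PROOF OF LEMMA 1. If $\delta_1=1$, take $\tilde F=\lambda f_1$, which has cost $\varepsilon$. Assume from now on that $\delta_1<1$.

If $\Gamma_t\ge\lambda$, take $\tilde F=(\lambda/\Gamma_t)F_n^t$. Jensen's inequality gives $C_n(\tilde F)\le C_n(F_n^t)^{\lambda/\Gamma_t}=\varepsilon$. Preparatory Lemma 1(b) gives $\|\tilde F\|_H\le\lambda+\sqrt{2\lambda t}\le3\lambda\sqrt t$.

If $\Gamma_t<\lambda$, take $\tilde F=F_n^t$, which obeys the same norm bound. For its cost we use a divergent series, as in Bickel, Ritov and Zakai (2006). Suppose $C_n(F_n^t)>C_n(G)+\varepsilon$ for some $G$ with $\|G\|_H\le A$. For $s<t$ we then have $1\ge C_n(F_n^s)>C_n(G)+\varepsilon$, so $\log C_n(F_n^s)-\log C_n(G)>\varepsilon$. Parts (a)–(c) of Preparatory Lemma 1 give
$$2\lambda\ge\sum_{s=0}^{t-1}\delta_{s+1}^2\ge\sum_{s=0}^{t-1}\frac{\varepsilon^2}{(A+\lambda+\sqrt{2\lambda s})^2}.$$
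The series diverges, so this is impossible once $t\ge T(A,\varepsilon)$. □

PROOF OF LEMMA 2. (a) By contraction, $R_n(B)\le2B\,E\sup_h|n^{-1}\sum_i\sigma_ih(X_i)|$. By the reverse symmetrization inequality, this tends to zero for a Glivenko–Cantelli class.

(b) For a class $\mathcal F$ of real functions, let $\operatorname{fat}(v)$ be the supremum of the $m$ for which there are points $x_j$ and levels $r_j$, $j\le m$, with the following property: for each $\xi\in\{\pm1\}^m$, some $f\in\mathcal F$ has $\xi_j\{f(x_j)-r_j\}\ge v$ for all $j$. Mendelson and Vershynin [(2003), Theorem 1] proved that a class bounded by $1$ has, in $L_2$ of any probability measure, a $u$-net of cardinality at most $(2/u)^{K_0\operatorname{fat}(\kappa_0u)}$. Here $K_0$ and $\kappa_0$ are absolute constants.

Apply this to $\mathcal F=\{\pi F/\lambda:\|F\|_H\le B\}$ with $B=3\lambda\sqrt\tau$. Take points as in the definition of $\operatorname{fat}(v)$, and let $F_\xi$ correspond to $\xi$. Since $\pi$ is nondecreasing and 1-Lipschitz, $\xi_j(F_\xi-F_{-\xi})(x_j)\ge2v\lambda$. If $a\in\mathbb R^m$ has signs $\xi$, then
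$$2v\lambda\sum_j|a_j|\le\sum_ja_j(F_\xi-F_{-\xi})(x_j)\le2B\sup_h\Big|\sum_ja_jh(x_j)\Big|.$$
Hence $\operatorname{fat}(v)\le VC_{v/(3\sqrt\tau)}(H)$. If an empirical $u$-net has $M$ members, the conditional Rademacher average of $\mathcal F$ is at most $u+\sqrt{2\log(2M)/n}$. The result follows. □

PROOF OF LEMMA 3. We may assume $\delta_{t+1}>0$. For $0\le s<t$, put $k=t+1-s$ and $\Delta=\Gamma_{t+1}-\Gamma_s\ge\delta_{t+1}^2/2$. Parts (b) and (c) of Preparatory Lemma 1, with $G=F_n^{t+1}$, give
$$\Delta\le\delta_{s+1}\big(\Delta+\sqrt{2k\Delta}\big).$$
If $\delta_{s+1}\le1/2$, it follows that $\delta_{s+1}^2\ge\Delta/(8k)$. Thus
$$\delta_{s+1}^2\ge\delta_{t+1}^2/(16k),$$
and this also holds trivially if $\delta_{s+1}>1/2$. Sum over $s$, using $\sum_{s<t}\delta_{s+1}^2\le2\Gamma_t$ and $\sum_{k=2}^{t+1}k^{-1}\ge\log(1+t/2)$. □

## 6. Lemmas related to linear perceptrons

The proof of Lemma 4 uses the integral-geometric method of Alexander (1990), which was brought to boosting by Mannor and Meir (2002). A random sample contains very close pairs, so we let each point have its own separation distance.

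PROOF OF LEMMA 4. Take distinct $x_1,\dots,x_n\in[0,1]^d$ and $a\in\mathbb R^n$. Put
$$s_i=\min\Big(1,\min_{j\ne i}|x_i-x_j|\Big),\qquad\Delta=\sup_h\Big|\sum_{i=1}^na_ih(x_i)\Big|.$$
Add the point $x_0=(-1,0,\dots,0)$ with weight $a_0=-\sum_{i\ge1}a_i$, and define
$$\mathcal E=-\sum_{i,j\ge0}a_ia_j|x_i-x_j|.$$
Below, $c_1,c_2,c_3$ are positive constants depending only on $d$.

For a hyperplane $\omega$, let $\chi_\omega$ be the indicator of its open side not containing $x_0$. Under the motion-invariant measure on hyperplanes, $\int\{\chi_\omega(x)-\chi_\omega(y)\}^2d\omega$ is a constant multiple of $|x-y|$. Since the weights sum to zero,
$$\mathcal E=c_1\int\Big\{\sum_{i\ge1}a_i\chi_\omega(x_i)\Big\}^2d\omega.$$
On the cube, $\chi_\omega=(1+h)/2$ for some $h\in H$, and $1\in H$. So the integrand is at most $\Delta^2$. It vanishes unless $\omega$ meets a fixed ball containing $x_0$ and the cube. Hence $\mathcal E\le c_2\Delta^2$.

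Let $\psi$ be a smooth radial function supported in $\{|y|<1/2\}$, with $\int\psi^2=1$. Put $\varphi(z)=\int\psi(y)\psi(y-z)\,dy$. The function $1-\varphi$ is radial, nonnegative, bounded and $O(|z|^2)$ near zero. By scaling, $\int_0^\infty\{1-\varphi(z/r)\}\,dr=c_3|z|$. Therefore
$$c_3\mathcal E=\int_0^\infty\!\!\int\Big\{\sum_{i\ge0}a_i\psi(y-x_i/r)\Big\}^2dy\,dr.$$
When $r\le s_i$, the support of the $i$th summand is disjoint from all the others. It follows that $c_3\mathcal E\ge\sum_{i\ge1}a_i^2s_i$. By the Cauchy–Schwarz inequality,
$$\Big(\sum_{i\ge1}|a_i|\Big)^2\le c_2c_3\,\Delta^2\sum_{i\ge1}s_i^{-1}.\tag{5}$$

For the random sample, $P(s_i<u)\le n\Lambda(2u)^d$ when $u\le1$. As $d\ge2$,
$$Es_i^{-1}\le n^{1/d}+\int_{n^{1/d}}^\infty n\Lambda2^dy^{-d}\,dy\le(1+2^d\Lambda)n^{1/d}.$$
So $\sum_is_i^{-1}\le2(1+2^d\Lambda)b_n^2$ with probability at least $1/2$. Now (5) gives the lemma. □

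For Lemma 5, we hide each observation among nearby decoys. A function with many spikes would reveal which points are the true observations. We show that the functions of norm at most $Kb_n$ are too few to do so. The count uses Maurey's sampling argument at several scales, as is standard for convex hulls [see Ball and Pajor (1990)].

PROOF OF LEMMA 5. Fix an integer $N>4^{8/\varepsilon}$. A large constant $R\ge8\Lambda/\varepsilon$ will be chosen in Step 3. Put
$$q=\lceil(Rn)^{1/d}\rceil,\qquad\eta=\frac{\varepsilon^2}{2^{d+7}NR},\qquad k=8d^{d/2}\Lambda R^{-1/d}n^{1-1/d}.$$
Partition $[0,1]^d$ into $q^d$ cubes of side $1/q$, and note that $Rn\le q^d\le2^dRn$. Split each cube into its parts inside and outside $W$, and call the resulting sets *cells*. Let $Q_i$ be the cell containing $X_i$.

*Step 1. Regular samples.* With probability tending to one, the following three statements hold.

(i) At most $\varepsilon n/4$ indices have $P_X(Q_i)<\varepsilon/(16q^d)$.

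(ii) At most $\varepsilon n/4$ observations share their cell with another observation.

(iii) Each $h\in H$ is nonconstant on $Q_i$ for at most $k$ indices $i$.

There are at most $2q^d$ cells, so the count in (i) has mean at most $\varepsilon n/8$. The count in (ii) has mean at most $n^2\Lambda/q^d\le\varepsilon n/8$. Both statements follow from the bounded differences inequality.

If $h$ is nonconstant on $Q_i$, then $X_i$ is within $\sqrt d/q$ of the boundary hyperplane of $h$. Discretize the unit normal to accuracy $1/(2q)$ and the intercept to accuracy $\sqrt d/(2q)$. All these $X_i$ then lie in one of $O(q^d)$ fixed slabs of width $4\sqrt d/q$. Each slab has probability at most $4d^{d/2}\Lambda/q\le k/(2n)$. By Chernoff's bound, (iii) fails with probability $O(q^de^{-k/6})$. This tends to zero because $d\ge2$.

*Step 2. Decoys.* Let $J_1,\dots,J_n$ be independent and uniform on $\{1,\dots,N\}$, and independent of the sample. Put $Y_{i,J_i}=X_i$, and draw the other $Y_{i,l}$, $l\le N$, independently from $P_X(\cdot\,|Q_i)$. Given the cells and the $J_i$, all the $Y_{i,l}$ are independent with these conditional laws. Hence the array $Y$ is independent of $(J_i)$. Statement (iii) depends only on $Y$.

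Let $\Omega$ be the event that (iii) holds and that some $G$ with $\|G\|_H\le Kb_n$ satisfies
$$G(Y_{i,l})\ge G(Y_{i,J_i})+1\qquad\text{for all }l\ne J_i\tag{6}$$
in at least $\varepsilon n/4$ rows $i$.

Consider a sample satisfying (i)–(iii) for which the conclusion of the lemma fails, and fix a function $G$ for which it fails. At least $\varepsilon n/2$ indices have $G(X_i)\le-1$ and distinct cells $Q_i\subset W$ of probability at least $\varepsilon/(16q^d)$. Given the sample, the expected number of these rows having a decoy in $\{G<0\}$ is at most
$$N\,\frac{16q^d}{\varepsilon}\,P_X(W\cap\{G<0\})\le\frac{2^{d+4}NRn\eta}{\varepsilon}=\frac{\varepsilon n}8.$$
By Markov's inequality, $\Omega$ has conditional probability at least $1/2$ given this sample. It therefore suffices to prove that $P(\Omega)\to0$.

*Step 3. A small net for the differences within rows.* Fix $Y$ satisfying (iii). Define $DG\in\mathbb R^{nN}$ by
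$$(DG)_{i,l}=G(Y_{i,l})-G(Y_{i,1}).$$
We claim that, for suitable $R$ and all large $n$, there is a set $\mathcal N$ of at most $2^n$ vectors, depending only on $Y$, such that
$$\min_{v\in\mathcal N}|DG-v|^2\le\varepsilon n/32\qquad\text{whenever }\|G\|_H\le Kb_n.\tag{7}$$

The set $\mathcal T=\{Dh:h\in H\}$ is finite and symmetric, and $DG\in Kb_n\operatorname{conv}\mathcal T$. By (iii), each member of $\mathcal T$ has Euclidean norm at most $r=\sqrt{4Nk}$. If $h$ and $h'$ differ at $j$ entries of $Y$, then $|Dh-Dh'|^2\le16Nj$.

Haussler (1995) proved that a class of VC dimension at most $d$ has a $u$-net of at most $e(d+1)(2e/u)^d$ members, where distance is the probability of disagreement under any given measure. Apply this to $H^d_+$ and $-H^d_+$ from Remark 2, with the empirical measure of $Y$ and $u=4^{-\ell-1}k/(nN)$. For each $\ell\ge1$ we obtain an $r2^{-\ell}$-net $\mathcal T_\ell\subset\mathcal T$ with
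$$|\mathcal T_\ell|\le M4^{d\ell},\qquad M=2e(d+1)(8eNn/k)^d=K_1Rn.$$
Here and below, $K_1$ and $K_2$ do not depend on $R$ or $n$. Distinct members of $\mathcal T$ are at distance at least $2$, so $\mathcal T_{\ell_*}=\mathcal T$ for some $\ell_*=O(\log n)$.

Put $\mathcal T_0=\{0\}$. Assign to each member of $\mathcal T_\ell$ a nearest member of $\mathcal T_{\ell-1}$, and let $\mathcal D_\ell$ be the set of the resulting differences. It has at most $M4^{d\ell}$ members, each of norm at most $r2^{1-\ell}$, and
$$\operatorname{conv}\mathcal T\subset\sum_{\ell=1}^{\ell_*}\operatorname{conv}\mathcal D_\ell.$$
Set
$$s=\frac{800K^2b_n^2r^2}{\varepsilon n}=K_2R^{-1/d}n,\qquad m_\ell=\lceil s2^{-\ell}\rceil.$$
Each point of $\operatorname{conv}\mathcal D_\ell$ is within $r2^{1-\ell}/\sqrt{m_\ell}$ of an average of $m_\ell$ members of $\mathcal D_\ell$. To see this, sample the members independently according to the convex weights and compute the variance. Let $\mathcal N$ consist of $Kb_n$ times the sums of such averages, one for each $\ell$. The total error is at most
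$$Kb_nrs^{-1/2}\sum_{\ell\ge1}2^{1-\ell/2}\le5Kb_nrs^{-1/2}=\sqrt{\varepsilon n/32},$$
which gives (7).

There are at most $\{e(1+|\mathcal D_\ell|/m_\ell)\}^{m_\ell}$ averages at level $\ell$. Thus
$$\begin{aligned}\log|\mathcal N|&\le\sum_{\ell=1}^{\ell_*}(s2^{-\ell}+1)\{1+\log(1+M/s)+(2d+1)\ell\}\\&\le nK_2R^{-1/d}\big\{4d+3+\log(1+K_1K_2^{-1}R^{1+1/d})\big\}+O(\log^2n).\end{aligned}$$
Choose $R$ so large that the first term is at most $n/2$. Then $|\mathcal N|\le2^n$ for large $n$, as claimed.

*Step 4. The true positions cannot be guessed.* On $\Omega$, take $G$ as in (6) and $v\in\mathcal N$ as in (7). At most $\varepsilon n/8$ rows contain an entry at which $v$ and $DG$ differ by $1/2$ or more. So in at least $\varepsilon n/8$ rows, $J_i$ is the unique minimizer of $l\mapsto v_{i,l}$.

Given $Y$, the $J_i$ are independent and uniform. For a fixed $v$, a union bound over sets of rows shows that the event just described has conditional probability at most $2^nN^{-\varepsilon n/8}$. Summing over $\mathcal N$ gives
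$$P(\Omega)\le\big(4N^{-\varepsilon/8}\big)^n\to0.\qquad\square$$
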